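# Ensemble Selection from Few Binary Queries per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $k$ of $m$ AI systems that cover one another's failures requires evaluating several systems on the same task. The failure-conditioned greedy algorithm of Neoh et al. (2026), for example, must see its whole current committee fail before it uses a task. We determine how far this requirement can be reduced. Suppose an adaptive algorithm samples $N$ tasks and makes at most $t<k$ binary queries on each, where $m\ge 2k$ and $N$ is at least a fixed polynomial in $m$. On instances where some $k$ experts together solve every task, the best expected coverage that can be guaranteed is
$$\Theta\Big(\min\Big\{1,\ \frac{t\min\{t,\log N\}}{k}+\frac km\Big\}\Big).$$
With unlimited tasks it is $1-\exp(-\Theta(t^2/k+k/m))$. Consequently, when $k/m$ is small, constant coverage from polynomially many queries requires $\Omega(\sqrt k+k/\log m)$ queries on a single task. A polynomial-time greedy algorithm with a per-task budget of this order achieves any fixed ratio below $1-1/e$ on all instances, up to a small additive error.

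## 1 Introduction

An ensemble is useful when its members fail on different tasks. Individual accuracies do not reveal whether this happens, so a selection procedure has to run several experts on a common task. The number it can run is often limited. A live user will check only a few answers, and a task that acts on an external system may allow only a few attempts. Fresh tasks, by contrast, may be plentiful.

Neoh et al. (2026) formalize ensemble selection as multiwinner voting with sampled tasks. In their binary model, a query reveals whether one expert solves one task. The goal is a committee of $k$ experts that covers as many tasks as possible. They come within $\varepsilon$ of the optimum by querying all $m$ experts on each sampled task. They also obtain the ratio $1-1/e$, with instance-dependent savings, by testing candidates only on tasks that the current committee misses. Recognizing one such task takes up to $k-1$ queries. Their lower bounds concern the choice of a single expert, and do not say whether this committee evaluation can be avoided.

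**Our approach and contributions.** We keep their model and allow at most $t$ queries on any one task. We ask three questions.

- **RQ1.** What coverage can be guaranteed with $t$ queries per task and unlimited tasks?
- **RQ2.** How does the answer depend on the number $N$ of tasks?
- **RQ3.** Can the greedy guarantee be approached efficiently without evaluating the whole committee on any task?

Section 4 states the tradeoff. For $t<k$, $m\ge2k$ and $N$ at least a fixed polynomial in $m$, it is governed by $t\min\{t,\log N\}/k$, together with the coverage $k/m$ of a random committee. Additional tasks therefore compensate for a small per-task budget only logarithmically, and only until $\log N$ reaches $t$.

Section 5 gives the lower bounds. They hold for adaptive algorithms with unlimited computation, even when a committee of coverage one exists. The main construction hides such a committee among correlated decoys. It also shows that extra seats do not help: returning $k^+$ experts adds at most $2k^+/m$ to the bound on coverage.

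Section 6 gives the algorithms. We replace the indicator that the committee fails by a nonnegative polynomial that can be estimated from a few members. The resulting objective need not be submodular. It never underestimates a marginal gain, however, and this suffices for greedy selection.

## 2 Related Work

**Committee selection from partial ballots.** Halpern et al. (2023) and Lindeboom et al. (2026) study approval elections in which each voter sees only some of the candidates. The latter approach the ratio $1-1/e$ for coverage, using more than $k$ candidates per voter. Our results concern budgets below $k$. Kehne (2026) studies how many sampled approval ballots are needed. For rankings, Haghtalab et al. (2026) find approximately stable committees with $\tilde O(k)$ comparisons per user. Halpern et al. (2024) prove impossibility results through families of profiles that have different winners but look alike under small queries. Our lower bounds follow that general plan.

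**Approximate inclusion–exclusion.** The closest mathematical antecedent is the problem of *estimating* the probability of one union of $k$ events from its intersections of order at most $t$. Linial and Nisan (1990) showed that the optimal factor is $\Theta(k/t^2)$ for $t\le\sqrt k$. Kahn et al. (1996) and Buhrman et al. (1999) treated small errors. Bogdanov and Williamson (2017) and Huang and Viola (2022) studied the tradeoff between degree and coefficient size for polynomials approximating OR. A similar logarithmic gain appears in support estimation (Wu and Yang, 2019).

We borrow three devices from this literature. They are Chebyshev polynomials combined with prescribed zeros (Kahn et al., 1996), dual witnesses supported on squares (Špalek, 2008), and products of witnesses for small errors (see Sherstov and Thaler, 2019). We prove the versions we need.

Hardness of estimation does not by itself imply hardness of *selection*. Given one perfect committee and one indistinguishable decoy, an algorithm can take a random half of each and obtain expected coverage $1/2$. Given $k$ independent decoys, it can take a random member of each and obtain $1-1/e$. Our main construction rules out all such hedging.

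**Surrogates for coverage.** Filmus and Ward (2012) guide local search by an objective that rewards covering a task several times. Our surrogate has the same form, with weights chosen so that it can be estimated from few queries. A multiplicative approximation to a coverage function does not in general permit efficient maximization (Horel and Singer, 2016), so our analysis also uses a one-sided bound on marginal gains.

## 3 Preliminaries

Let $C=[m]$ be the set of experts. Logarithms are natural unless a base is shown, and $(y)_s=y(y-1)\cdots(y-s+1)$. Hidden constants are absolute unless stated otherwise.

**Binary feedback.** Tasks $d$ are drawn independently from an unknown distribution. Each has a profile $(u(d,c))_{c\in C}\in\{0,1\}^C$, where $u(d,c)=1$ means that $c$ solves $d$. An *instance* is the law of this profile. For $S\subseteq C$, put
$$J_d(S)=\sum_{c\in S}u(d,c),\qquad v(S)=\Pr[J_d(S)\ge1],\qquad \mathrm{OPT}_k=\max_{|S|=k}v(S).$$
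An instance is *perfect* if $\mathrm{OPT}_k=1$.

**Query access.** As in Neoh et al. (2026), a task reveals nothing except the bits $u(d,c)$ that are queried. A *$(t,N)$-algorithm* samples at most $N$ tasks and makes at most $t$ queries on each, whatever answers it receives. It may randomize, choose queries adaptively, and return to earlier tasks. For $N=\infty$ we require only that it halt almost surely. An algorithm making $Q$ queries in total needs at most $Q$ tasks.

We study
$$V(m,k,t,N)=\sup_{(t,N)\text{-algorithms}}\ \ \inf_{\text{perfect instances}}\ \mathbb E\,v(\widehat S),$$
where $\widehat S$ is the returned committee of size $k$. Restricting to perfect instances strengthens the impossibility results. The algorithms of Section 6 apply to all instances.

## 4 The Optimal Tradeoff

**Theorem 4.1.** *There is an absolute constant $L$ with the following property. Let $1\le t<k$, $m\ge2k$ and $m^L\le N\le\infty$, and put*
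$$x=\frac{t\min\{t,\log N\}}{k}+\frac km .$$

1. *We have $\frac12(1-e^{-x/L})\le V\le1-e^{-Lx}$. In particular, $V=\Theta(\min\{1,x\})$.*
2. *If also $N\ge m^{Lk}$ or $m\le4k$, then $V\ge1-e^{-x/L}$, so $V=1-e^{-\Theta(x)}$.*

The underlying bounds also give the per-task cost of constant-factor and of near-optimal selection.

**Corollary 4.2.**

1. *Fix $0<a<1-1/e$ and let $m\ge4k/a$. The per-task budget needed to guarantee expected coverage $a$ on perfect instances with $m^{O(1)}$ queries is $\Theta(\sqrt k+k/\log m)$. The constants depend on $a$ and on the polynomial, and the upper bound is attained in polynomial time.*
2. *Let $m\ge2k$ and let $\varepsilon$ be below a sufficiently small absolute constant. With unlimited tasks, the per-task budget needed to achieve $v(\widehat S)\ge\mathrm{OPT}_k-\varepsilon$ with probability $2/3$ on every instance is $\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$.*

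For example, let $m=k^2$. Within a polynomial query budget, the number of queries per task spent on committee evaluation can be reduced by a factor of order $\log k$, and no further.

## 5 Lower Bounds

Throughout this section, $1\le r\le t<k$ are integers and $m\ge2k$. Set
$$\eta=N2^{-r}\ \text{ if }r<t,\qquad \eta=0\ \text{ if }r=t.$$

### 5.1 Indistinguishable instances

For an instance $P$ and $A\subseteq C$, let $\mu_P(A)$ be the probability that every expert in $A$ solves the task.

**Lemma 5.1.** *Suppose that $\mu_P(A)=\mu_{P'}(A)$ for $|A|\le r$, and that $|\mu_P(A)-\mu_{P'}(A)|\le(r/(12t))^{|A|}$ for $r<|A|\le t$. Then, for any $[0,1]$-valued function of the output of a $(t,N)$-algorithm, its expectations under $P$ and $P'$ differ by at most $\eta$.*

### 5.2 Hiding a perfect committee

**Theorem 5.2.** *For every $(t,N)$-algorithm that returns at most $k^+$ experts, there is an instance with $\mathrm{OPT}_k=1$ on which*
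$$\mathbb E\,v(\widehat S)\le\frac{500\,rt}{k}+\frac{2k^+}{m}+\eta .$$
*For $r=t$, the bound improves to $14t^2/k+2k^+/m$.*

The construction divides the experts into groups of size $k$. A small fraction of the tasks is *shared*, and every group covers these. Each remaining task is solved by exactly one member of a hidden group. Combining decoy groups is useless, since they all cover the same tasks.

The hidden group must then be disguised, including its correlations with the other groups. Each shared task has a level $y$, and each group has either $y$ solvers or about $2y$. Switching the hidden group between these two states changes $\mu(A)$ by a polynomial in $y$. This polynomial has a double zero at the origin unless $|A|=1$, and its derivative there equals the contribution of the unshared tasks. A differentiation formula with small coefficients lets us cancel that contribution using few shared tasks.

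### 5.3 Near-optimal selection

Theorem 5.2 is vacuous once $rt$ exceeds $k$. In that range an exponentially small loss remains unavoidable.

**Theorem 5.3.** *For every $(t,N)$-algorithm that returns $k$ experts, there is a perfect instance on which, with probability at least $1/2-\eta$,*
$$1-v(\widehat S)\ge\exp(-O(1+rt/k)).$$

Here the groups are independent. The main point is to keep the expected number of solvers in a group at $O(1+rt/k)$, so that a committee spread over many groups still misses enough tasks.

## 6 Matching Algorithms

### 6.1 A surrogate for failure

For integers $1\le r\le t\le K$, define
$$\alpha_K=1-\exp\Big(-\frac{rt}{1024K}\Big).$$

**Lemma 6.1.** *There is an explicit polynomial $\varphi(\xi)=\sum_{s<t}\varphi_s\xi^s$, nonnegative on $[0,1]$, such that*
$$\varphi(1)=1,\qquad\sum_s|\varphi_s|\le9^r,\qquad\sum_{j=0}^K\varphi(1-j/K)\le1/\alpha_K .$$

For $|S|\le K$, let
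$$\Psi(S)=\mathbb E\sum_{j=0}^{J_d(S)-1}\varphi(1-j/K).$$
An uncovered task contributes zero, and a covered task contributes between $1$ and $1/\alpha_K$. Hence
$$v(S)\le\Psi(S)\le v(S)/\alpha_K.\tag{1}$$
For $|S|<K$ and $c\notin S$, keeping only the tasks with $J_d(S)=0$ gives
$$\Psi(S\cup\{c\})-\Psi(S)=\mathbb E\big[u(d,c)\,\varphi(1-J_d(S)/K)\big]\ge v(S\cup\{c\})-v(S).\tag{2}$$

The gain in $\Psi$ can be estimated with $t$ queries. Place the members of $S$ in $K$ slots, leaving the others empty, and draw $t-1$ slots independently and uniformly. Let $B_l=0$ if the $l$th slot drawn holds an expert who solves $d$, and $B_l=1$ otherwise. Given $d$, the $B_l$ are independent with mean $1-J_d(S)/K$. Therefore
$$u(d,c)\sum_{s<t}\varphi_s\,B_1\cdots B_s\tag{3}$$
is an unbiased estimate of the gain, with absolute value at most $9^r$.

### 6.2 Greedy and exhaustive selection

The algorithm *Optimistic-Greedy* takes $K=k$ and starts from the empty committee. In each of $k$ steps, it averages (3) over fresh tasks for every remaining candidate. It then adds a candidate with the largest average.

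**Theorem 6.2.** *Let $1\le r\le t\le k\le m$ and $\varepsilon,\delta\in(0,1)$. Optimistic-Greedy makes at most $t$ queries on each of $O(81^rmk^3\varepsilon^{-2}\log(2m/\delta))$ tasks, and runs in time polynomial in this number. With probability at least $1-\delta$,*
$$v(\widehat S)\ge(1-1/e)\,\alpha_k\,\mathrm{OPT}_k-\varepsilon .$$

Searching over all committees removes the factor $1-1/e$.

**Theorem 6.3.** *Under the same assumptions, each of the following can be achieved with probability at least $1-\delta$, using at most $t$ queries per task and unlimited computation:*

1. *$v(\widehat S)\ge\alpha_k\mathrm{OPT}_k-\varepsilon$, with $O\big(81^r\binom mk k^4\varepsilon^{-2}\log(2m/\delta)\big)$ tasks;*
2. *$v(\widehat S)\ge\alpha_m\mathrm{OPT}_k-\varepsilon$, with $O(81^rm^3\varepsilon^{-2}\log(2/\delta))$ tasks.*

## 7 Conclusion

A good ensemble can be selected without running all of its members on any one task, but the possible saving is limited. When $k/m$ is small, constant coverage needs order $\sqrt k$ queries per task with unlimited data, and order $\sqrt k+k/\log m$ with polynomially many queries.

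We have not optimized constants, and one regime is determined only up to a constant factor. When $m\gg k$, $N$ is polynomial in $m$, and $x$ is large, our algorithm approaches $1-1/e$ while our impossibility bound approaches $1$. We do not know whether a small per-task budget makes $1-1/e$ an information-theoretic barrier there.

## A Supplementary Details for Section 5

Let $n=\lfloor m/k\rfloor\ge2$, and fix disjoint groups $G_1,\dots,G_n$ of $k$ experts each. Note that $nk\ge m/2$. In all constructions, experts outside these groups solve nothing. We twice use the identity
$$\prod_{0\le l\le q,\ l\ne i}|i^2-l^2|=\frac{(q-i)!\,(q+i)!}{2}\ge\frac{(q!)^2}{2}\qquad(1\le i\le q),\tag{4}$$
which follows by factoring $i^2-l^2=(i-l)(i+l)$.

### A.1 Proof of Lemma 5.1

First let $N<\infty$. Change the laws of the $N$ tasks from $P$ to $P'$ one at a time. For one such change, fix the algorithm's randomness and the profiles of all other tasks. The given function of the output is then a function $f$ of the remaining profile $X\in\{0,1\}^C$. It is computed by a decision tree of depth at most $t$, with leaf values in $[0,1]$. Pad the tree so that every path queries exactly $t$ distinct coordinates.

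Exactly $\binom tj$ leaves are reached by $j$ positive answers. The indicator of such a leaf is a product of $j$ factors $X_c$ and $t-j$ factors $1-X_c$. Its expansion has $\binom{t-j}{s-j}$ monomials of degree $s$, each with coefficient $\pm1$. Writing $f=\sum_Af_A\prod_{c\in A}X_c$, we obtain, for $1\le s\le t$,
$$\sum_{|A|=s}|f_A|\le\sum_{j\le s}\binom tj\binom{t-j}{s-j}=2^s\binom ts\le\Big(\frac{2et}{s}\Big)^s .$$
Since $f$ has degree at most $t$, the hypotheses give
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le\sum_{s=r+1}^t\Big(\frac{2et}{s}\cdot\frac r{12t}\Big)^s\le\sum_{s=r+1}^t2^{-s}.$$
This is at most $2^{-r}$, and it is zero if $r=t$. Summing over the $N$ changes proves the claim.

For $N=\infty$, only the case $r=t$ needs proof. Truncate the algorithm after $N'$ tasks and let $N'\to\infty$. ∎

### A.2 Proof of Theorem 5.2

Put $w=\lfloor k/(2t^2)\rfloor$ if $r=t$, and $w=\lfloor k/(72rt)\rfloor$ if $r<t$. If $w=0$, the claimed bound exceeds one, so assume $w\ge1$. Let $k'=\lfloor k/2\rfloor$ and $y_i=wi^2$ for $0\le i\le r$. Then $y_r\le k'$.

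**Step 1: a differentiation formula.** For $1\le i\le r$, let $\gamma_i$ be the derivative at zero of the Lagrange basis polynomial for $y_i$ on the nodes $y_0,\dots,y_r$. Every polynomial $H$ of degree at most $r$ with $H(0)=0$ satisfies
$$H'(0)=\sum_{i=1}^r\gamma_iH(y_i).\tag{5}$$
By (4),
$$|\gamma_i|=\frac{\prod_{1\le l\le r,\,l\ne i}y_l}{\prod_{0\le l\le r,\,l\ne i}|y_i-y_l|}\le\frac{2}{wi^2}.$$
Hence $Z:=1+2\sum_i|\gamma_i|\le1+6.6/w$.

**Step 2: two states for a group.** Let $1\le y\le k'$ be an integer. A *plain* group at level $y$ has a uniformly random set of $y$ solvers. A *boosted* group has a uniformly random set of $y+Y$ solvers, where $Y\sim\mathrm{Bin}(k',y/k')$. This is well defined because $y+Y\le k$.

Fix $b\ge1$ members of the group. In the two states, the probabilities that all of them solve the task are
$$f_b(y)=\frac{(y)_b}{(k)_b},\qquad f_b^+(y)=\frac1{(k)_b}\sum_{s=0}^b\binom bs(y)_{b-s}\,(k')_s\Big(\frac y{k'}\Big)^s.$$
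The second formula uses Vandermonde's identity and $\mathbb E(Y)_s=(k')_s(y/k')^s$. As polynomials in $y$, these functions have the following properties.

- **(a)** Both have degree at most $b$ and vanish at zero.
- **(b)** We have $f_1^+-f_1=y/k$. For $b\ge2$, the difference $f_b^+-f_b$ is divisible by $y^2$. Indeed, the term $s=0$ cancels, the term $s=1$ contains $(y)_{b-1}\,y$, and all later terms contain $y^2$.
- **(c)** At integers $1\le y\le k'$, we have $0\le f_b\le f_b^+\le(2y)^b/(k)_b\le(6y/k)^b$. The last step uses $(k)_b\ge(k!)^{b/k}\ge(k/e)^b$.

**Step 3: the instances.** In every instance, a task is *shared at level $y_i$* with probability $2|\gamma_i|/Z$, for $1\le i\le r$. It is *unshared* with probability $1/Z$.

Under the reference instance $P_0$, nobody solves an unshared task. On a shared task, the groups are independent given the level, and each is plain or boosted with probability $1/2$.

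For $g\in[n]$, the instance $P_g$ differs from $P_0$ in two ways:

- An unshared task is solved by one uniformly random member of $G_g$.
- At level $y_i$, the group $G_g$ is plain if $\gamma_i>0$ and boosted if $\gamma_i<0$.

Under $P_g$ the group $G_g$ covers every task, so $P_g$ is perfect.

**Step 4: comparing the instances.** If $A$ misses $G_g$ or contains an ungrouped expert, then $\mu_{P_g}(A)=\mu_{P_0}(A)$. Otherwise, put $b_h=|A\cap G_h|$ and
$$H_A=(f^+_{b_g}-f_{b_g})\prod_{h\ne g:\ b_h\ge1}\frac{f_{b_h}+f^+_{b_h}}2 .$$
At level $y_i$, the instance $P_g$ moves probability $|\gamma_i|/Z$ from one state of $G_g$ to the other, in the direction given by the sign of $\gamma_i$. Therefore
$$Z\big(\mu_{P_g}(A)-\mu_{P_0}(A)\big)=\frac{\mathbf 1\{|A|=1\}}k-\sum_{i=1}^r\gamma_iH_A(y_i).\tag{6}$$

By (a), $\deg H_A\le|A|$ and $H_A(0)=0$. If $|A|=1$, then $H_A'(0)=1/k$ by (b). If $|A|\ge2$, then either $b_g\ge2$ or $A$ meets a second group. In both cases $y^2$ divides $H_A$, so $H_A'(0)=0$. By (5), the right side of (6) thus vanishes whenever $|A|\le r$.

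If $r<|A|\le t$, then $w\le k/(72rt)$. Now (6), (c) and $\sum_i|\gamma_i|\le Z$ give
$$|\mu_{P_g}(A)-\mu_{P_0}(A)|\le(6wr^2/k)^{|A|}\le(r/(12t))^{|A|}.$$
So Lemma 5.1 applies to $P_0$ and $P_g$.

**Step 5: the coverage of the output.** Since $\sum_g|\widehat S\cap G_g|\le k^+$, some $g$ satisfies
$$\mathbb E_{P_0}\frac{|\widehat S\cap G_g|}{k}\le\frac{k^+}{nk}\le\frac{2k^+}m.$$
By Lemma 5.1, this expectation is larger by at most $\eta$ under $P_g$. In that instance, every set $S$ has $v(S)\le(1-1/Z)+|S\cap G_g|/k$. Finally,
$$1-\frac1Z\le\frac{6.6}{w+6.6}\le\frac{6.6}{w+1}.$$
This is at most $14t^2/k$ if $r=t$, and at most $500rt/k$ if $r<t$. ∎

### A.3 Proof of Theorem 5.3

We start with a variant of Špalek's witness. One additional node keeps its mean bounded.

**Lemma A.1.** *For every integer $q\ge1$, there are distributions $\nu_+,\nu_-$ on $\{0,\dots,q^2\}$ whose moments of order less than $q$ agree, whose means are at most $200$, and which satisfy $\nu_+(0)\ge1/200$ and $\nu_-(0)=0$.*

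*Proof.* For $q=1$, take point masses at $0$ and $1$. For $q\ge2$, let $T=\{i^2:0\le i\le q\}\cup\{2,3\}$. For $j\in T$, let $\psi(j)$ be proportional to $1/\prod_{l\in T\setminus\{j\}}(j-l)$, normalized so that $\psi(0)=1$. These are divided-difference weights, so they annihilate all polynomials of degree at most $|T|-2=q+1$.

By (4), for $1\le i\le q$,
$$|\psi(i^2)|\le\frac{12}{(i^2-2)(i^2-3)}.$$
The right side equals $6$ for $i=1,2$, and is at most $24/i^4$ for $i\ge3$. Using $\prod_{l\ge3}(1-4/l^2)=1/6$, we also get
$$|\psi(2)|=\frac3{\prod_{l=1}^q|1-2/l^2|}\le36,\qquad|\psi(3)|=\frac2{\prod_{l=1}^q|1-3/l^2|}\le24.$$
Thus $\sum_jj|\psi(j)|\le6+72+72+24+24\sum_{i\ge3}i^{-2}<200$.

The positive and negative parts of $\psi$ have equal mass. This mass is at least $\psi(0)=1$. It is at most $200$, because the negative part is supported on $j\ge1$. Normalizing the two parts gives $\nu_+$ and $\nu_-$. ∎

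To prove the theorem, we construct instances $P_0,P_1,\dots,P_n$ such that, for each $g\in[n]$:

1. the conclusion of Lemma 5.1 holds for $P_0$ and $P_g$;
2. under $P_g$, the group $G_g$ covers every task;
3. under $P_g$, every size-$k$ committee with at most $k/2$ members in $G_g$ fails with probability at least $\exp(-O(1+rt/k))$.

These properties suffice. At most one group contains more than $k/2$ members of $\widehat S$. For some $g$, this event therefore has probability at most $1/n\le1/2$ under $P_0$, and at most $1/2+\eta$ under $P_g$.

**Case 1: $t\le k/24$.** Put
$$M=\frac{rk}{12t}\in[2r,k/12],\qquad q=\min\{r,\lfloor M/(2r)\rfloor\},\qquad\ell=\lfloor r/q\rfloor+1 .$$
Then $r<\ell q\le2r$, so $\ell q^2\le M$. Either $q=r$ or $q\ge M/(4r)$, so $\ell\le\max\{2,96rt/k\}$.

Choose a uniformly random sign pattern in $\{+,-\}^\ell$ with an even number of minus signs. Draw $\ell$ independent variables from the corresponding distributions of Lemma A.1, and let $\nu_{\rm even}$ be the law of their sum. Define $\nu_{\rm odd}$ in the same way from odd patterns. Both laws are supported on $[0,M]$ and have mean at most $200\ell$. Moreover,
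$$\nu_{\rm odd}(0)=0,\qquad\nu_{\rm even}(0)\ge400^{-\ell},\qquad\nu_{\rm even}-\nu_{\rm odd}=2^{1-\ell}(\nu_+-\nu_-)^{*\ell},$$
where $*$ denotes convolution. For $s\le r<\ell q$, every monomial of $(j_1+\dots+j_\ell)^s$ has an exponent below $q$. Hence the two laws have the same moments up to order $r$.

Under $P_0$, each group independently draws $J\sim\nu_{\rm even}$ and has a uniformly random set of $J$ solvers. Under $P_g$, the group $G_g$ uses $\nu_{\rm odd}$ instead. Property 2 is immediate.

Any $b$ members of a group all solve the task with probability $\mathbb E(J)_b/(k)_b\le(M/k)^b$. By independence, $\mu_{P_0}(A)$ and $\mu_{P_g}(A)$ both lie in $[0,(r/(12t))^{|A|}]$, and they agree for $|A|\le r$. This gives property 1.

For property 3, consider a group containing $s$ committee members. If $s\le k/2$, then, given $J\le k/12$, they all fail with probability
$$\prod_{i=0}^{J-1}\Big(1-\frac s{k-i}\Big)\ge\Big(1-\frac{12s}{11k}\Big)^J\ge e^{-3sJ/k}.$$
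By Jensen's inequality, their unconditional failure probability is at least $e^{-600\ell s/k}$. If $s>k/2$, the group is not $G_g$, so the failure probability is at least $400^{-\ell}\ge e^{-600\ell s/k}$. Multiplying over groups gives at least $e^{-600\ell}$, as required.

**Case 2: $t>k/24$ and $r=t$.** Under $P_0$, each group independently has a uniformly random solver set of even size. Under $P_g$, the solver set of $G_g$ has odd size instead, so $G_g$ covers every task. Any $k-1\ge t$ bits of a group are independent and uniform under either parity, so Lemma 5.1 applies. Every size-$k$ committee other than $G_g$ fails with probability at least $2^{-k}$, and $k<576rt/k$.

**Case 3: $t>k/24$ and $r<t$.** With probability $1-2^{-r}$, all grouped experts solve the task. Otherwise nobody solves it under $P_0$, and one uniformly random member of $G_g$ solves it under $P_g$. The laws of $N$ profiles are within total variation distance $N2^{-r}=\eta$. A committee with at most $k/2$ members in $G_g$ fails with probability at least $2^{-r-1}$, and $r<24rt/k$. ∎

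## B Supplementary Details for Section 6

### B.1 Proof of Lemma 6.1

Write $\|f\|$ for the sum of the absolute coefficients of a polynomial $f$. This norm is submultiplicative. Let $U_j$ be the Chebyshev polynomials of the second kind. The recurrence $U_{j+1}(z)=2zU_j(z)-U_{j-1}(z)$ gives $\|U_j\|\le3^j$.

For $p\ge1$, let $F_p(z)=U_{p-1}(\sqrt z)^2/p^2$. This is a polynomial of degree $p-1$, and $F_p(\cos^2\vartheta)=\sin^2(p\vartheta)/(p\sin\vartheta)^2$. Hence
$$F_p(1)=1,\qquad\|F_p\|\le\frac{9^{p-1}}{p^2},\qquad0\le F_p(z)\le\min\Big\{1,\frac1{p^2(1-z)}\Big\}\ \text{ on }[0,1].$$
Put
$$\lambda=rt/K\le r,\qquad b=\lfloor t/r\rfloor\ge t/(2r),\qquad p=\lceil r/4\rceil,\qquad h=\lfloor\lambda/2048\rfloor,$$
and let $z_j=(1-j/K)^b$ and $y_j=1-z_j$ for $0\le j\le K$.

**Step 1: a factor that is small at $z_1,\dots,z_K$.** We find a polynomial $R$ such that
$$R(1)=1,\qquad\deg R\le r/4,\qquad\|R\|\le9^{r/4},\qquad|R(z_j)|\le e^{-h}\quad(1\le j\le K).$$
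If $h=0$, take $R=1$. Otherwise, let $q=\lfloor r/(4h)\rfloor\ge r/(8h)$ and
$$R(z)=F_q(z)^h\prod_{i=1}^h\frac{z-z_i}{y_i}.$$
Then $R(1)=1$ and $\deg R=qh\le r/4$.

Since $bh\le t\le K$, we have $y_h\ge1-e^{-bh/K}\ge bh/(2K)$. It follows that $q^2y_h\ge\lambda/(256h)\ge8$. Concavity of $j\mapsto y_j$ gives $y_i\ge(i/h)y_h$ for $i\le h$, so $\prod_{i=1}^hy_i\ge(y_h/e)^h$. Therefore
$$\|R\|\le\Big(\frac{2e\,9^{q-1}}{q^2y_h}\Big)^h\le9^{r/4}.$$
For $1\le j\le h$, we have $R(z_j)=0$. For $j>h$, the bounds $|z_j-z_i|\le y_j$ and $F_q(z_j)\le1/(q^2y_j)$ give
$$|R(z_j)|\le\Big(\frac e{q^2y_h}\Big)^h\le(e/8)^h\le e^{-h}.$$

**Step 2: the polynomial.** Define
$$\varphi(\xi)=\xi^{b-1}F_p(\xi^b)^2R(\xi^b)^2 .$$
It is nonnegative on $[0,1]$, and $\varphi(1)=1$. Since $p-1\le(r-1)/4$, we have $\|\varphi\|\le9^r$ and $\deg(F_p^2R^2)\le r-1$. Thus $\deg\varphi\le br-1<t$.

**Step 3: the sum.** The function $E(\xi)=\xi^{b-1}\min\{1,(p^2(1-\xi^b))^{-2}\}$ is nondecreasing on $[0,1]$. Comparing the sum with an integral and substituting $y=1-\xi^b$ gives
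$$\sum_{j=1}^K\varphi(1-j/K)\le e^{-2h}K\int_0^1E(\xi)\,d\xi=\frac{e^{-2h}K}b\int_0^1\min\{1,(p^2y)^{-2}\}\,dy\le\frac{2Ke^{-2h}}{bp^2}\le\frac{64e^{-2h}}\lambda .$$
Let $\tau=\lambda/1024$. Since $2h\ge\tau-2$ and $64e^2<1024$, the last expression is at most $e^{-\tau}/\tau\le1/(e^\tau-1)$. Adding $\varphi(1)=1$ gives $1/(1-e^{-\tau})=1/\alpha_K$. ∎

### B.2 Proof of Theorem 6.2

Use $\lceil8\cdot81^rk^2\varepsilon^{-2}\log(2mk/\delta)\rceil$ fresh tasks for each step and candidate. By Hoeffding's inequality, conditional on the past, each estimate has error above $\varepsilon/(2k)$ with probability at most $\delta/(mk)$. So all estimates are within $\varepsilon/(2k)$ with probability at least $1-\delta$. Assume this event.

Let $S_i$ be the committee after $i$ steps. An optimal committee covers a mass of at least $\mathrm{OPT}_k-v(S_i)$ that $S_i$ misses. Hence some candidate increases $v$ by at least $(\mathrm{OPT}_k-v(S_i))/k$. By (2) and then (1),
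$$\Psi(S_{i+1})-\Psi(S_i)\ge\frac{\mathrm{OPT}_k-v(S_i)-\varepsilon}k\ge\frac{\mathrm{OPT}_k-\Psi(S_i)-\varepsilon}k .$$
Iterating from $\Psi(\varnothing)=0$ yields $\Psi(S_k)\ge(1-1/e)\mathrm{OPT}_k-\varepsilon$. By (1), $v(S_k)\ge\alpha_k\Psi(S_k)$, which proves the guarantee.

The coefficients of $\varphi$ are rational and computable in time polynomial in $k$. This gives the running time. ∎

### B.3 Proof of Theorem 6.3

It suffices to estimate $\Psi(S)$ within $\varepsilon/2$ for every size-$k$ committee $S$. By (1), an empirical maximizer then satisfies
$$v(\widehat S)\ge\alpha_K\Psi(\widehat S)\ge\alpha_K(\mathrm{OPT}_k-\varepsilon).$$

For part 1, take $K=k$. Write each $\Psi(S)$ as a sum of $k$ marginal gains, and estimate each gain within $\varepsilon/(2k)$ using (3). Hoeffding's inequality and a union bound over the $k\binom mk$ estimates give the stated number of tasks.

For part 2, take $K=m$. On each task, query independent uniformly random experts $c,c_1,\dots,c_{t-1}$. For a committee $S$, put
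$$B_l^S=1-\mathbf 1\{c_l\in S,\ c_l<c\}\,u(d,c_l),\qquad X_S=m\,\mathbf 1\{c\in S\}\,u(d,c)\sum_{s<t}\varphi_sB_1^S\cdots B_s^S .$$
The mean of $X_S$ is the sum of the gains in $\Psi$ from inserting the members of $S$ in increasing order. This sum is $\Psi(S)$. Also $|X_S|\le m9^r$, and the same queries determine $X_S$ for every $S$. Hoeffding's inequality and a union bound over at most $2^m$ committees finish the proof. ∎

## C Supplementary Details for Section 4

### C.1 Proof of Theorem 4.1

**Upper bound on $V$.** Take $r=\min\{t,\lceil\log_2(4Nk)\rceil\}$. Then $\eta\le1/(4k)$, and $rt/k=O(x)$ because $N\ge m$. Theorem 5.2 with $k^+=k$ gives $V\le L_1x$ for an absolute constant $L_1$.

If $L_1x\le1/2$, this implies $V\le1-e^{-2L_1x}$. Otherwise $x=\Omega(1)$, and Theorem 5.3 gives $1-V\ge\frac14e^{-O(1+x)}\ge e^{-O(x)}$.

**Lower bounds on $V$.** In a perfect instance almost every task has a solver. A uniformly random committee therefore has expected coverage at least $k/m\ge1-e^{-k/m}$. One of the two terms of $x$ is at least $x/2$, so it remains to prove the bounds for the first term.

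Take $r=\min\{t,\lceil c_0\log N\rceil\}$ for a small absolute constant $c_0>0$. Each algorithm below uses $2^{O(r)}m^{O(1)}$ tasks, except that part 1 of Theorem 6.3 has an additional factor $\binom mk$. These numbers are at most $N$ under the respective assumptions, provided $c_0$ is small and $L$ is large.

For part 1, apply Theorem 6.2 with $\delta=1/10$ and $\varepsilon=\alpha_k/20=\Omega(1/k)$. The expected coverage is at least $0.9\,(1-1/e-1/20)\,\alpha_k\ge\alpha_k/2$.

For part 2, apply Theorem 6.3 with $K=k$ if $N\ge m^{Lk}$, and with $K=m\le4k$ otherwise. Put $\tau=rt/(1024K)$ and
$$\varepsilon=\delta=\tfrac12(e^{-\tau/2}-e^{-\tau})=\Omega(e^{-r}/m).$$
The expected coverage is at least $\alpha_K-\varepsilon-\delta=1-e^{-\tau/2}$.

In both parts $rt=\Omega(t\min\{t,\log N\})$, which completes the proof. ∎

### C.2 Proof of Corollary 4.2

The lower bounds are immediate when $t\ge k$, so we assume $t<k$ in proving them.

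**Part 1.** Apply Theorem 5.2 with $N=m^{O(1)}$ and $r=\min\{t,\lceil\log_2(4Nk)\rceil\}$. It gives $a\le501rt/k+a/2$. Since $r\le t$ and $r=O(\log m)$, we obtain $t=\Omega(\sqrt k+k/\log m)$.

Conversely, choose a constant $B\ge1$ with $(1-1/e)(1-e^{-B/1024})>a$. Put $t=\lceil B(\sqrt k+k/\log m)\rceil$ and $r=\min\{t,\lceil\log m\rceil\}$, so that $rt\ge Bk$ and $81^r=m^{O(1)}$. If $t\le k$, apply Theorem 6.2 with sufficiently small constants $\varepsilon$ and $\delta$. If $t>k$, use ordinary greedy, which can estimate each marginal gain of $v$ with $k$ queries per task.

**Part 2.** Theorem 5.3 with $r=t$ shows that success probability $2/3$ requires $\varepsilon\ge\exp(-O(1+t^2/k))$. For sufficiently small $\varepsilon$, this forces $t=\Omega(\sqrt{k\log(1/\varepsilon)})$.

Conversely, let $t=\lceil32\sqrt{k\log(2/\varepsilon)}\rceil$. If $t\le k$, take $r=t$, so that $\alpha_k\ge1-\varepsilon/2$, and apply part 1 of Theorem 6.3 with accuracy $\varepsilon/2$. Otherwise, $k$ queries per task suffice to estimate the coverage of each committee directly. ∎
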